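\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Player}{\textsc{Player}}

\title{Extreme Bandits Without Distributional Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Extreme Bandit problem, where a learner samples from $K$ unknown
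distributions and is judged on its largest reward. Known guarantees rely on
assumptions about the tails, and without assumptions no policy can match the
best arm at every large horizon. We show that the problem is nevertheless
learnable for \emph{arbitrary} distributions when horizons are counted on a
logarithmic scale. Let $\Delta_T(k)$ be the probability that $T$ draws of arm
$k$ have a larger maximum than the first $T$ rewards of the learner, minus the
probability that they have a smaller one. We introduce an anytime knockout
tournament, Max-KO, that satisfies $\sum_{T\le n}\Delta_T(k)/T\le C\log K$ for
all distributions, all arms $k$ and all $n$, where $C$ is a numerical constant.
On any window of horizons starting at $m$, the bound is $C\log(K\log(em))$. We
prove matching lower bounds. When one tail is eventually at least as heavy as
the others, we deduce a finite-time, gap-free comparison with the optimal
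adaptive oracle. Max-KO uses $\cO(\log T)$ memory and constant amortized time
per pull.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

In a Multi-Armed Bandit, a learner repeatedly chooses one of $K\ge2$ unknown
distributions $\nu_1,\dots,\nu_K$, called arms, and receives a sample from it.
The usual objective is the sum of the samples. When the arms are randomized
solvers or hyperparameter samplers, however, only the best sample is kept. This
leads to the \emph{Extreme Bandit}, or \emph{max $K$-armed bandit}, of
\citet{cicirello2005}.

Let the variables $X_{k,t}\sim\nu_k$ be independent. At time $t$ a policy picks
an arm $I_t$ from its past observations and sees $X_{I_t,t}$. We write
$M_T=\max_{t\le T}X_{I_t,t}$ and $X^+_{k,T}=\max_{t\le T}X_{k,t}$. The extreme
regret of \citet{carpentier2014} is
\[
\cR_T=\max_{k\le K}\bE[X^+_{k,T}]-\bE[M_T].
\]
It vanishes in the \emph{weak} sense if it is $o(\max_k\bE[X_{k,T}^+])$, and in
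the \emph{strong} sense if it tends to $0$.

Previous results fall into three groups.
(1) Model-based analyses assume extreme value laws
\citep{cicirello2005,streeter2006a}, second-order Pareto tails
\citep{carpentier2014,achab2017}, or bounded rewards with enough mass near the
endpoint \citep{david2015,balef2025}.
(2) Distribution-free algorithms \citep{streeter2006b,bhatt2021,baudry2022} use
no model, but their analyses do. The weakest hypothesis in this group is that of
\citet{baudry2022}: one survival function eventually exceeds the others by a
constant factor larger than one. Under it, and a mild growth condition, their
QoMax-ETC has strongly vanishing regret. Their anytime algorithm QoMax-SDA has
vanishing regret for exponential and polynomial tails. These guarantees are
asymptotic and take effect at a problem-dependent horizon.
(3) With no assumption the known result is negative. \citet{nishihara2016} show
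that every policy is, on some instance and infinitely often, about $K$ times
slower than the best arm. Round-robin is already that fast.

In this work, we ask what can be guaranteed when nothing at all is assumed. Bad
horizons cannot be avoided, so we measure how many there are. We give horizon
$T$ the weight $1/T$, so that all doublings of the budget count about equally.
At each horizon we let the learner's maximum duel that of an independent run of
arm $k$, and we call $\Delta_T(k)\in[-1,1]$ the probability of losing minus the
probability of winning. The sum $\sum_{T\le n}\Delta_T(k)/T$ is trivially at
most $1+\log n$, and it can be of that order for round-robin. Our main result is
that a single anytime policy keeps it \emph{bounded}:
\begin{equation}\label{eq:headline}
\sum_{T=1}^{n}\frac{\Delta_T(k)}{T}\le C\log K
\qquad\text{for all }\nu_1,\dots,\nu_K,\text{ all }k\text{ and all }n .
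\end{equation}
No tail model, moment, gap or best arm is needed, and the order $\log K$ is
optimal. To our knowledge, this is the first no-regret guarantee for Extreme
Bandits that covers every instance.

In Section~\ref{sec:duels} we study duels between maxima. \citet{baudry2022}
observed that one such duel is unreliable, and they repeat it until its outcome
concentrates. We use no concentration. Instead we exploit the fact that the
\emph{law} of the winner of a duel is an exact multiplicative weights update of
the law of the entrants. In Section~\ref{sec:ko} we build Max-KO on this fact
and prove \eqref{eq:headline}, together with a version for every window of
horizons. Section~\ref{sec:oracle} derives finite-time consequences for the
extreme regret. For instance, if one arm is stochastically largest, then for any
fixed $\varepsilon$ Max-KO is $\varepsilon$-close to the oracle outside a set of
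horizons worth $\cO(\log K)$ doublings. Section~\ref{sec:lower} gives matching
lower bounds, and Section~\ref{sec:practice} discusses computation.

\section{COMPARING MAXIMA}\label{sec:duels}

We denote by $F_k$ the distribution function (cdf) of $\nu_k$, by $G_k=1-F_k$
its survival function, and by $S_T$ the cdf of $M_T$. For a law $p$ on the arms
and a function $f$ of the arm, we let $\ip pf=\sum_kp(k)f(k)$. For example,
$\ip p{F^T}$ is the cdf $\sum_kp(k)F_k^T$. The letter $C$ denotes a numerical
constant that may change from line to line.

\subsection{The Duel Regret}

\begin{definition}[Advantage and duel regret]
For independent variables $Y,Y'$ with cdfs $H,H'$, the \textbf{advantage} of $H$
over $H'$ is $A(H,H')=\bP(Y>Y')-\bP(Y<Y')$. The \textbf{duel regret} against arm
$k$ at horizon $T$ is $\Delta_T(k)=A(F_k^T,S_T)$.
\end{definition}

Head-to-head criteria of this kind are classical in portfolio theory
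\citep{bell1980}. If $F_k$ is continuous and $u=F_k^T$, then
$\Delta_T(k)=2\,\bE[u(X^+_{k,T})-u(M_T)]$. So the duel regret is, up to a factor
$2$, the extreme regret against arm $k$ after each reward is replaced by its
rank in the law of $X^+_{k,T}$. Some rescaling is unavoidable for arbitrary
distributions (Remark~\ref{rem:scale}).

We treat atoms as follows. All the cdfs that we build from an instance jump only
at the atoms $z_1,z_2,\dots$ of its arms. Stretch each $z_n$ into an interval of
length $2^{-n}$ and spread the jump of $H$ uniformly over it. This gives a
continuous cdf $\hat H$. At any point, $\hat H$ takes the value
$\kappa H(y)+(1-\kappa)H(y-)$ for some $y$ and $\kappa\in[0,1]$ that do not
depend on $H$, and every $y$ occurs with $\kappa=1$. Stretching turns a tie into
a fair coin, so
\begin{equation}\label{eq:A}
A(H,H')=2\int\hat H'\,d\hat H-1=2\int(\hat H'-\hat H)\,d\hat H .
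\end{equation}
Thus $A$ is antisymmetric and affine in each argument, and for $e\ge0$,
\begin{equation}\label{eq:mono}
H'\le H''+e\quad\Longrightarrow\quad A(H,H')\le A(H,H'')+2e .
\end{equation}
In particular $A$ is $2$-Lipschitz in each argument for the supremum norm.
Moreover $A^2\le4\omega$, where
$\omega(H,H')=\int(\hat H'-\hat H)^2\,d\hat H$ is the Cram\'er--von Mises
discrepancy.

\subsection{Duels Against a Pair}

Draw two arms independently from $p$, pull each $T$ times, and keep the one with
the larger maximum, tossing a coin for ties. The survivor has law
$p(k)\big(1+A(F_k^T,\ip p{F^T})\big)$. This is one step of the replicator
dynamics of \citet{taylor1978}, with no estimation error. As $p(k)$ cannot exceed
$1$, no arm can keep an advantage through many such rounds.

To obtain a bounded regret we need a margin that pays for second-order terms. We
create it by opposing one arm to a \emph{pair} of arms that share the same
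budget. Define
\[
A_T(k;k',k'')=A\big(F_k^T,\,F_{k'}^{T/2}F_{k''}^{T/2}\big),\qquad
\omega_T(k;k',k'')=\omega\big(F_k^T,\,F_{k'}^{T/2}F_{k''}^{T/2}\big).
\]
The maximum of a pair drawn from $p$ has cdf $B_{T,p}=\ip p{F^{T/2}}^2$, so the
average of $A_T(k;k',k'')$ over $k',k''$ is $A(F_k^T,B_{T,p})$. The next lemma
says that the pair beats a single random arm, by a margin that controls the
diversity of $p$.

\begin{lemma}[Margin of a pair]\label{lem:margin}
Let $V_T(p)=\frac12A\big(B_{T,p},\ip p{F^T}\big)$ and let $k,k',k''$ be
independent with law $p$. Then $0\le V_T(p)\le1/4$, and
\[
\bE[A_T(k;k',k'')]=-2V_T(p),\qquad \bE[\omega_T(k;k',k'')]\le7V_T(p).
\]
\end{lemma}

\begin{proof}
Let $H=F_k^T$ and $H'=F_{k'}^{T/2}F_{k''}^{T/2}$. These random cdfs are
independent, with means $\alpha=\ip p{F^T}$ and $\beta=B_{T,p}$. Hence
$\bE[A(H,H')]=A(\alpha,\beta)=-2V_T(p)$.

We have $\alpha-\beta=\Var_p(F^{T/2})\in[0,1/4]$. Put $w=\hat\alpha-\hat\beta$.
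By \eqref{eq:A} and $\int w\,dw=0$,
\[
V_T(p)=\int w\,d\hat\beta=\int w\,d\hat\alpha\in[0,1/4].
\]
Pointwise, $\Var(H)\le4(\alpha-\beta)$ because squaring is $2$-Lipschitz on
$[0,1]$, and $\Var(H')=\alpha^2-\beta^2\le2(\alpha-\beta)$. The same holds for
left limits. As the variance is convex, $\Var(\hat H)\le4w$ and
$\Var(\hat H')\le2w$. Expanding the square and integrating by parts gives
$\omega(H,H')=\int\hat H'^2d\hat H+\int\hat H^2d\hat H'-2/3$. By independence,
\[
\bE[\omega(H,H')]=\int w^2d\hat\alpha+\int\Var(\hat H')\,d\hat\alpha
+\int\Var(\hat H)\,d\hat\beta\le\big(\tfrac14+2+4\big)V_T(p).\qedhere
\]
\end{proof}

We also need to know how a duel changes when both sides are conditioned to stay
below a threshold $x$. If $H(x)>0$ we let $H^x=\min(1,H/H(x))$. If $H(x)=0$, then
$H^x$ may be any cdf with jumps in $\{z_1,z_2,\dots\}$. The following lemma is
proved in Appendix~\ref{app:duels}.

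\begin{lemma}[Truncated duels]\label{lem:trunc}
Let $\mu\in(0,1]$ and $\rho(y)=1-\min(y,\mu)/\max(y,\mu)$. Then
\[
|A(H^x,H'^x)-A(H,H')|\le2\rho(H(x))+2\rho(H'(x))
+8\mu^{-2}\sqrt{(1-\mu)\,\omega(H,H')} .
\]
\end{lemma}

\section{Max-KO}\label{sec:ko}

\subsection{Algorithm and Implementation}

Max-KO is an infinite knockout tournament. Four players meet in a match and one
moves up to the next level, where matches are eight times longer. Level $i\ge0$
is in charge of the horizons
\[
\cT_i=\{T\in4\mathbb N:\ 8^i<T\le8^{i+1}\},\qquad\text{for which}\quad
\sum_{T\in\cT_i}\frac1T\le\frac{\log8}4<\frac23 .
\]
The only parameter is a numerical constant $\eta\in(0,1/112]$. We set
$\varepsilon_i=\eta/(i+1)^2$ and let $p_0$ be the uniform law on the arms.

\begin{algo}[Max-KO]\label{alg:ko}
$\Player(0)$ pulls nothing and returns a draw from $p_0$. The procedure
$\Player(i+1)$ is as follows.
\begin{enumerate}
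\item Call $\Player(i)$ four times. Put the returned arms $k_1,\dots,k_4$, which
need not be distinct, in seats $1,\dots,4$.
\item Draw a duel size $\tau$. It equals $T$ with probability $1/T$ for each
$T\in\cT_i$, and $0$ otherwise.
\item Play a \emph{level-$i$ match}: pull the four seats in turn, until each has
been pulled $2\cdot8^{i+1}$ times.
\item If $\tau=0$, set $\xi_1=\xi_2=0$. Otherwise let $Y$ be the maximum of the
first $\tau$ rewards of seat~1, let $Y'$ be the maximum of the first $\tau/2$
rewards of each of seats 3 and 4, and set
$\xi_1=\operatorname{sign}(Y-Y')\in\{-1,0,1\}$. Define $\xi_2$ in the same way
from the next $\tau$, respectively $\tau/2$, rewards.
\item The winner is $k_2$ with probability $\eta\,(2-\xi_1-\xi_1\xi_2/28)$, and
$k_1$ otherwise.
\item With probability $\varepsilon_i$ return a new draw from $p_0$. Otherwise
return the winner.
\end{enumerate}
Since $\Player(i+1)$ starts by running $\Player(i)$, these procedures are initial
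segments of one infinite sequence of pulls. This sequence is the policy Max-KO.
\end{algo}

The timetable is deterministic, and only the occupants of the seats are random.
Distinct calls of $\Player(i)$ use disjoint rewards and coins. Their outputs are
therefore i.i.d., and we denote their law by $p_i$.

Several ingredients are borrowed. Geometric budgets come from Successive Halving
\citep{karnin2013}, and knockout tournaments are a standard tool for selection
from noisy comparisons \citep{falahatgar2017}. The update of $p_i$ has the form
of Prod \citep{cesabianchi2007}, and step~6 is Fixed Share
\citep{herbster1998,adamskiy2016}. Obtaining constant regret from curvature goes
back to \citet{vovk1990}. In an urn model, \citet{laslier2017} also found that
comparisons among three alternatives succeed where two fail.

\subsection{Regret Analysis}

\begin{theorem}[Bounded regret without assumptions]\label{thm:main}
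There are numerical constants $\eta$ and $C$ such that Max-KO satisfies
\[
\sum_{T=m}^{n}\frac{\Delta_T(k)}T\le C\log\big(K\log(em)\big)
\]
for all $K\ge2$, all distributions $\nu_1,\dots,\nu_K$ on $\R$, every arm $k$ and
all integers $1\le m\le n$.
\end{theorem}

The case $m=1$ is \eqref{eq:headline}. The proof combines two propositions. They
involve the advantage of arm $k$ over a pair of level-$i$ players, and the margin
of that level:
\[
a_i(k)=\sum_{T\in\cT_i}\frac{A(F_k^T,B_{T,p_i})}T,\qquad
V_i=\sum_{T\in\cT_i}\frac{V_T(p_i)}T\in[0,1/4].
\]

\begin{proposition}[Growth of the weights]\label{prop:weights}
We have
\begin{equation}\label{eq:update}
p_{i+1}=(1-\varepsilon_i)\,p_i\,(1+\eta g_i)+\varepsilon_ip_0
\end{equation}
for a function $g_i$ with $|g_i|\le2$ and $\ip{p_i}{g_i^2}\le115V_i$. Moreover,
for every arm $k$ and all $I\le I'$,
\[
\sum_{i=I}^{I'}\Big(a_i(k)+\frac{V_i}2\Big)\le
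\frac1\eta\log\frac{K(I+1)^2}\eta+4 .
\]
\end{proposition}

\begin{proof}
Given the four arms and $\tau$, the signs $\xi_1,\xi_2$ are i.i.d. So given the
four arms, the mean of $\xi_1+\xi_1\xi_2/28$ is
\begin{equation}\label{eq:phi}
\varphi_i(k_1;k_3,k_4)=\sum_{T\in\cT_i}\frac1T
\Big(A_T+\frac{A_T^2}{28}\Big)(k_1;k_3,k_4)\in[-1,1].
\end{equation}
Let $\bar\varphi_i(k)$ be the average of $\varphi_i(k;k_3,k_4)$ over independent
$k_3,k_4\sim p_i$. The decision in step~5 is independent of $k_2$. Hence the
winner is $k$ with probability
\[
p_i(k)\big(1-\eta(2-\bar\varphi_i(k))\big)
+p_i(k)\,\eta\big(2-\ip{p_i}{\bar\varphi_i}\big).
\]
This gives \eqref{eq:update} with $g_i=\bar\varphi_i-\ip{p_i}{\bar\varphi_i}$,
and $|g_i|\le2$.

Write $\bar\varphi_i=a_i+u_i/28$, where
$u_i(k)=\sum_{T\in\cT_i}T^{-1}\bE[A_T(k;k_3,k_4)^2]$. By Cauchy--Schwarz,
$a_i^2\le u_i\le1$. By Lemma~\ref{lem:margin} and $A^2\le4\omega$, we have
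$\ip{p_i}{a_i}=-2V_i$ and $\ip{p_i}{u_i}\le28V_i$. Therefore
\[
g_i=a_i+u_i/28+\gamma_i\qquad\text{for a number }\gamma_i\in[V_i,2V_i].
\]
It follows that $g_i^2\le3(a_i^2+u_i^2/28^2+4V_i^2)\le4u_i+3V_i$, and so
$\ip{p_i}{g_i^2}\le115V_i$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and
$\eta\le1/112$, we get
\[
\log(1+\eta g_i)\ge\eta\big(a_i+u_i/28+V_i-4\eta u_i-3\eta V_i\big)
\ge\eta\,(a_i+V_i/2).
\]
Thus $\log(p_{i+1}(k)/p_i(k))\ge\eta(a_i(k)+V_i/2)-2\varepsilon_i$. We sum over
$i$ and use $p_{I'+1}(k)\le1$, $\sum_i\varepsilon_i\le2\eta$, and
$p_I(k)\ge\eta/(K(I+1)^2)$, which follows from \eqref{eq:update}.
\end{proof}

It remains to compare the learner at a horizon $T\in\cT_j$ with a pair drawn from
$p_j$. There are two difficulties. The learner has spent its time on players of
lower levels, so it lags behind $p_j$. Also, the rewards that make up $M_T$ are
those that decided the matches, so $M_T$ and the pulled arms are dependent. Any
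fixed error per level would add up to order $\log n$. The next result shows that
both effects are a small multiple of the margins, up to summable terms.

\begin{proposition}[Law of the learner's maximum]\label{prop:law}
There are numerical constants $\eta_0>0$ and $C_1$ such that for all
$\eta\le\eta_0$, $j\ge0$, $T\in\cT_j$ and $x\in\R$,
\[
S_T(x)\le B_{T,p_j}(x)+E_j,\qquad
E_j=C_1\sum_{l<j}(2/3)^{j-l}\big(\eta^2V_l+\varepsilon_l\big).
\]
\end{proposition}

We prove it in Appendix~\ref{app:law}, by running the algorithm on the instance
truncated at $x$ and showing that truncation barely moves the laws $p_i$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eta\le\min(\eta_0,1/112)$ such that $8C_1\eta^2\le1$. By
Proposition~\ref{prop:law} and \eqref{eq:mono},
$\sum_{T\in\cT_j}\Delta_T(k)/T\le a_j(k)+2E_j$. Since $V_l\le1/4$ and
$\sum_l\varepsilon_l\le1$, exchanging the sums gives
$\sum_{j=I}^{I'}E_j\le2C_1\eta^2\sum_{l=I}^{I'}V_l+C$. With
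Proposition~\ref{prop:weights},
\begin{equation}\label{eq:grid}
\sum_{j=I}^{I'}\sum_{T\in\cT_j}\frac{\Delta_T(k)}T
\le\sum_{j=I}^{I'}\Big(a_j(k)+\frac{V_j}2\Big)+C\le C\log\big(K(I+1)\big).
\end{equation}
To reach the other horizons we use the elementary inequality
\begin{equation}\label{eq:powers}
0\le z^{t}-z^{t'}\le(t'-t)/t'\qquad(0\le z\le1,\ 1\le t\le t').
\end{equation}
For $T\le T'\le T+3$ we have $S_{T'}\le S_T$. So \eqref{eq:mono} and
\eqref{eq:powers} give $\Delta_{T'}(k)\le\Delta_T(k)+6/T$, and then
$\Delta_{T'}(k)/T'\le\Delta_T(k)/T+9/T^2$.

Let $I$ be the least integer with $8^I\ge m$, and $I'$ the largest with
$8^{I'+1}+3\le n$. The blocks $\{T,\dots,T+3\}$ for
$T\in\cT_I\cup\dots\cup\cT_{I'}$, if there are any, lie in $[m,n]$. They
contribute at most four times \eqref{eq:grid}, plus a constant. The remaining
horizons of $[m,n]$ have total weight at most $C$, and $\Delta_T(k)\le1$. Finally
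$I\le1+\log m$.
\end{proof}

\begin{remark}[Infinitely many arms]
Uniformity of $p_0$ and finiteness of $K$ are used only in the lower bound on
$p_I(k)$. For any positive prior $p_0$ on countably many arms,
Theorem~\ref{thm:main} holds with $K$ replaced by $2/p_0(k)$.
\end{remark}

\section{EXTREME REGRET ANALYSIS}\label{sec:oracle}

The terms in Theorem~\ref{thm:main} can be negative, because arm $k$ may be poor
at some horizons. We now compare Max-KO with a benchmark that nobody can beat.
Let $F_*=\min_kF_k$ and $G_*=1-F_*$. By successive conditioning, every policy
satisfies $\bP(M_T\le x)\ge F_*(x)^T$, even an adaptive oracle that knows the
distributions and the horizon. Define
\[
d_T=\sup_{x\in\R}\big(S_T(x)-F_*(x)^T\big)\ge0 .
\]
For every nondecreasing $u:\R\to[0,1]$, the value $\bE[u(M_T)]$ is within $d_T$
of that of the optimal oracle, as one sees by integrating over the level sets of
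$u$. In particular $\cR_T\le d_T$ for rewards in $[0,1]$. The results of this
section are proved in Appendix~\ref{app:oracle}.

\begin{theorem}[Comparison with the optimal oracle]\label{thm:oracle}
Max-KO has the following properties.
\begin{enumerate}
\item \textbf{Dominating tail.} Suppose that $G_1(x)\ge G_k(x)$ for all $k$ and
all $x\ge x_0$, where $x_0\in[-\infty,\infty)$ and $G_1(x_0)>0$. Then
\[
\sum_{T\ge1}\frac{d_T^2}T\le C\log K+2\log\frac1{G_1(x_0)} .
\]
\item \textbf{Crossing tails.} Let $-\infty=x_1<x_2<\cdots$ and
$n_\ell=1/G_*(x_\ell)$. Suppose that the sequence either ends with the point
$+\infty$ or has $n_\ell\to\infty$, and that on each $[x_\ell,x_{\ell+1})$ the
function $F_*$ equals the cdf of one arm. Then for all $n$,
\[
\sum_{T\le n}\frac{d_T^2}T\le C\sum_{\ell:\,n_\ell\le n}
\log\big(K\log(en_\ell)\big).
\]
\end{enumerate}
\end{theorem}

The hypothesis of part~1 is the dominance of \citet{baudry2022} with the factor
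lowered to one, and the bound contains no gap. For a stochastically largest arm
it is just $C\log K$. Part~2 allows the best arm to change forever. In the
counterexample of \citet{nishihara2016} the atoms have masses $(8K)^{-(\ell!)^2}$,
so only $\cO(\log\log n)$ indices have $n_\ell\le n$. Hence, even on those
instances, the horizons with $d_T>\varepsilon$ have logarithmic density zero for
every $\varepsilon>0$.

\begin{corollary}[Finite-time extreme regret]\label{cor:regret}
Suppose that $\Gamma=\sum_Td_T^2/T$ is finite. Then $d_T\to0$. Suppose also that
rewards are nonnegative and integrable, and that for some $r>1$ and $Q<\infty$ a
variable $Y_T$ with cdf $F_*^T$ satisfies
$\bE[Y_T^r]^{1/r}\le Q\max_k\bE[X^+_{k,T}]$ for all $T$. Then the regret vanishes
in the weak sense, and for all $\varepsilon>0$,
\[
\sum_{T\ge1}\frac1T\,\mathbf 1\Big\{\cR_T>\varepsilon\max_k\bE[X^+_{k,T}]\Big\}
\le\Gamma\,(Q/\varepsilon)^{2r/(r-1)} .
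\]
\end{corollary}

For example, suppose that the stochastically largest arm is exponential, or
Pareto with index $\lambda>r$. Then $Q$ depends only on $r$ and $\lambda$, and
the bound is $\cO(\log K)$ uniformly over the other arms.

\section{LOWER BOUNDS}\label{sec:lower}

The following bounds hold for every policy, even one that is told the horizon $T$
and behaves differently for each $T$. They are proved in
Appendix~\ref{app:lower}. The first one adapts the hidden atoms of
\citet{nishihara2016}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $K\ge2$ and a policy.
\begin{enumerate}
\item Let $m,L\ge1$ be integers and $m_\ell=mK^{2(\ell-1)}$. There are an
instance and arms $k_1,\dots,k_L$ such that
\[
\sum_{\ell=1}^L\sum_{T=m_\ell}^{Km_\ell}
\frac{\min\big(\Delta_T(k_\ell),\,d_T^2\big)}T\ge L(\log K-6).
\]
On this instance $F_*$ has $L$ pieces, and arm $k_L$ dominates beyond a point
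$x_0$ with $G_{k_L}(x_0)=1/m_L$. If $L=1$, it is stochastically largest.
\item Let $W_n$ be the supremum of $\sum_{T=m}^{m'}\Delta_T(k)/T$ over all
instances, arms and windows $[m,m']\subset[1,n]$. There is a numerical $c>0$ such
that $W_n\ge c\log(K\log(en))$ for all $n\ge K$.
\end{enumerate}
\end{theorem}

With Theorem~\ref{thm:main}, part~2 shows that the minimax regret over the
windows of $[1,n]$ is $\Theta(\log(K\log(en)))$ for $n\ge K$. Part~1 with $L=1$
shows that the order $\log K$ in \eqref{eq:headline} is optimal, even when there
is a best arm. Since $m$ is arbitrary, the bad horizons can occur at any time,
and no uniform bound can hold horizon by horizon. With $L$ large, part~1 shows
for large $K$ that the term $\log(1/G_1(x_0))$ in Theorem~\ref{thm:oracle} is
necessary, and that each change of the best arm has to be paid for.

\begin{remark}[Why the rewards are rescaled]\label{rem:scale}
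Let a uniformly chosen arm pay $1$ with probability $q$, and let all other
rewards be $0$. On average over that arm, $\bE[M_T]\le qT/K$ by
\eqref{eq:hidden} below, while the arm itself earns $(1-o(1))qT$ as $q\to0$. The
mean relative extreme regret is then at least $1-1/K-o(1)$ at all horizons up to
any given $n$. So no bound like that of Corollary~\ref{cor:regret} holds without
a quantity such as $Q$.
\end{remark}

\section{PRACTICAL ASPECTS}\label{sec:practice}

\paragraph{Time and memory complexity}
Max-KO runs like a counter in base four. Each level holds at most three waiting
players, and a match starts when a fourth arrives. There are $\cO(\log T)$ levels
at time $T$, and a match needs only four running maxima. If drawing and storing
an arm has unit cost, the complexity does not depend on $K$.
Table~\ref{tab:costs} compares it with the figures reported by
\citet{baudry2022}.

\begin{table}[h]
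\centering
\caption{Complexity of adaptive Extreme Bandit algorithms up to time $T$.}
\label{tab:costs}
\begin{tabular}{lcc}
\toprule
Algorithm & Memory & Time\\
\midrule
ExtremeHunter & $T$ & $\cO(T^2)$\\
Max-Median & $T$ & $\cO(KT\log T)$\\
QoMax-SDA & $\cO((\log T)^2)$ & $\cO(KT\log T)$\\
\textbf{Max-KO} & $\cO(\log T)$ & $\cO(T)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Conclusion}
On the logarithmic scale of horizons, not knowing the arms costs a total duel
regret of order $\log K$, whatever the distributions are. Our contribution is
theoretical. The constant $\eta$ allowed by the proof is small, and we make no
claim about empirical performance. Nor do we claim strongly vanishing regret for
heavy tails, which QoMax-ETC attains under its assumptions. The best constant in
\eqref{eq:headline} remains open.

\appendix

\section{PROPERTIES OF DUELS}\label{app:duels}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
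If $H(x)>0$, the stretched version of $H^x$ is $\min(1,\hat H/H(x))$. So we may
assume that all the cdfs are continuous. Let $H_\mu=\min(1,H/\mu)$ and
$H'_\mu=\min(1,H'/\mu)$. For $y>0$ we have
$\sup_{v\ge0}|\min(1,v/y)-\min(1,v/\mu)|=\rho(y)$, and $\rho(0)=1$. Hence
$\|H^x-H_\mu\|_\infty\le\rho(H(x))$ in all cases, and likewise for $H'$. By the
Lipschitz property it suffices to prove
\[
|A(H_\mu,H'_\mu)-A(H,H')|\le8\mu^{-2}\sqrt{(1-\mu)\omega},
\qquad\omega=\omega(H,H'),
\]
and we may take $\mu<1$. Let $f(v)=H'(H^{-1}(v))\in[0,1]$, where $H^{-1}$ is the
quantile function. Then
\begin{gather*}
A(H,H')=2\int_0^1(f(v)-v)\,dv,\qquad \omega=\int_0^1(f(v)-v)^2\,dv,\\
A(H_\mu,H'_\mu)=\frac2{\mu^2}\int_0^\mu\big(f(v)-v-(f(v)-\mu)_+\big)\,dv .
\end{gather*}
Half of the difference between the two advantages is therefore at most
\[
(\mu^{-2}-1)\int_0^\mu|f(v)-v|\,dv+\int_\mu^1|f(v)-v|\,dv
+\mu^{-2}\int_0^\mu(f(v)-\mu)_+\,dv .
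\]
By Cauchy--Schwarz, the first term is at most $2\mu^{-2}(1-\mu)\sqrt\omega$ and
the second is at most $\sqrt{(1-\mu)\omega}$. If $v\le\mu<f(v)\le1$, then
$f(v)-\mu\le(f(v)-v)\frac{1-\mu}{1-v}$. Since
$\int_0^\mu(1-v)^{-2}dv\le(1-\mu)^{-1}$, the third term is at most
$\mu^{-2}\sqrt{(1-\mu)\omega}$. Adding the three bounds gives the claim.
\end{proof}

\section{PROOFS OF SECTION~\ref{sec:ko} (Max-KO)}\label{app:law}

In this appendix the constants $C$ do not depend on $\eta$.

\subsection{The Timetable}

Fix $T\in\cT_j$. Let $J$ be the highest level of a match that starts within the
first $T$ pulls. For $i\le J$, let $t_i$ be the number of these pulls that belong
to level-$i$ matches. Put $\sigma_i=t_i/T$, so that $\sum_{i\le J}\sigma_i=1$, and
put $s_i=4^{i-J-1}$.

\begin{lemma}\label{lem:time}
The following hold.
\begin{enumerate}
\item $j-2\le J\le j$, and $\sigma_i\le32\cdot2^{i-j}$ for $i\le J$.
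\item For $i\le J$, each seat of a level-$i$ match receives at most $s_it_i$ of
the first $T$ pulls.
\item For $i<J$ we have $\sigma_i/s_i\ge2^{J-i}/2$, and
$\tau/T\le\sigma_is_i/2$ for all $\tau\in\cT_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
A level-$i$ match lasts $8^{i+2}$ pulls. The duration of $\Player(i)$ satisfies
$D_0=0$ and $D_{i+1}=4D_i+8^{i+2}$, so $D_i=16(8^i-4^i)$. The first level-$i$
match starts after $4D_i$ pulls, hence $4D_J<T\le4D_{J+1}$. This gives
$T\le8^{J+3}$, and $T>32\cdot8^J$ if $J\ge1$. It follows that $j-2\le J\le j$.

The first $T$ pulls lie within four calls of $\Player(J+1)$, which contain
$4^{J-i+1}$ level-$i$ matches. So $t_i\le256\cdot8^J2^{i-J}$ and
$\sigma_i\le8\cdot2^{i-J}$, the latter being trivial if $J=0$. This proves
part~1.

For $i<J$, the first $T$ pulls contain four complete calls of $\Player(J)$, hence
$4^{J-i}$ complete level-$i$ matches. So
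$t_i\ge4^{J-i}8^{i+2}=2\cdot8^{i+1}/s_i$. This gives part~2 for $i<J$. It also
gives $\tau\le s_it_i/2$ for $\tau\in\cT_i$ and $\sigma_i\ge2^{i-J}/8$, which is
part~3. Finally, as $T$ is a multiple of $4$, the four seats of any match receive
equally many of the first $T$ pulls. This gives part~2 for $i=J$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:law}}

Fix $x$ and write $S=S_T(x)$, $h(k)=F_k(x)^T$ and
$B=B_{T,p_j}(x)=\ip{p_j}{\sqrt h}^2$. We may assume $S>0$. Then $h$ is not
identically zero, so $B>0$. For laws $r,p$ and a vector $y$ indexed by the arms,
we use the notation
\[
\|h\|_{s,r}=\ip r{h^s}^{1/s},\qquad
|y|_p=\Big(\sum_k\frac{y(k)^2}{p(k)}\Big)^{1/2}.
\]
The first quantity is nondecreasing in $s>0$. The second is a norm, and both
$\|r-p\|_1$ and $\|\sqrt r-\sqrt p\|_2$ are at most $|r-p|_p$.

\paragraph{(1) A change of measure.}
Consider the \emph{truncated instance}, in which arm $k$ has cdf $F_k^x$. An arm
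with $F_k(x)=0$ is left unchanged. A tilde refers to Max-KO run on this instance,
and $r_i$ denotes the law of the output of $\Player(i)$ there. Since
$\mathbf 1\{y\le x\}\,dF_k(y)=F_k(x)\,dF_k^x(y)$,
\[
S=\tilde\bE\Big[\prod_{t\le T}F_{I_t}(x)\Big]
=\tilde\bE\Big[\prod_{i\le J}Z_i^{\sigma_i}\Big],\qquad
Z_i=\prod_eh(k_e)^{N_e/t_i}.
\]
Here $e$ ranges over the seats of level-$i$ matches that receive $N_e\ge1$ of the
first $T$ pulls, and $k_e$ is the arm in seat $e$. The numbers $N_e$ are
deterministic with sum $t_i$, and the arms $k_e$ are i.i.d.\ with law $r_i$. By
Lemma~\ref{lem:time}(2),
\[
\tilde\bE[Z_i]=\prod_e\|h\|_{N_e/t_i,\,r_i}^{N_e/t_i}\le\|h\|_{s_i,r_i}.
\]
H\"older's inequality across the levels now gives
\begin{equation}\label{eq:holder}
S\le\prod_{i\le J}\|h\|_{s_i,r_i}^{\sigma_i}.
\end{equation}
In particular all the factors lie in $(0,1]$. For $i<J$ define
\[
\lambda_i=\|h\|_{2s_i,r_i}\in(0,1],\qquad
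v_i=1-\ip{r_i}{(h/\lambda_i)^{s_i}}\in[0,1).
\]
Then $\|h\|_{s_i,r_i}=\lambda_i(1-v_i)^{1/s_i}\le\|h\|_{1/4,r_i}\,e^{-v_i/s_i}$
for $i<J$, while $s_J=1/4$. By Cauchy--Schwarz,
$\ip{r_i}{h^{1/4}}^2\le\ip{p_j}{\sqrt h}\,(1+|r_i-p_j|_{p_j}^2)$, that is,
$\|h\|_{1/4,r_i}\le B\,(1+|r_i-p_j|^2_{p_j})^2$. We insert these bounds in
\eqref{eq:holder} and use Lemma~\ref{lem:time}(3):
\begin{equation}\label{eq:key}
\log\frac SB\le2\sum_{i\le J}\sigma_i|r_i-p_j|_{p_j}^2
-\frac12\sum_{i<J}2^{J-i}v_i .
\end{equation}

\paragraph{(2) Effect of truncation on one duel.}
Fix $i<J$ and $\tau\in\cT_i$. Let
\[
\delta(k)=1-\Big(\frac{\min(h(k),\lambda_i)}{\max(h(k),\lambda_i)}\Big)^{s_i}
\in[0,1].
\]
We have $\delta\le|(h/\lambda_i)^{s_i}-1|$ and
$\ip{r_i}{(h/\lambda_i)^{2s_i}}=1$. Hence
\begin{equation}\label{eq:delta}
\ip{r_i}{\delta^2}\le2v_i .
\end{equation}
We apply Lemma~\ref{lem:trunc} to $H=F_k^\tau$ and
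$H'=F_{k'}^{\tau/2}F_{k''}^{\tau/2}$, with $\mu=\lambda_i^\theta$ and
$\theta=\tau/T$. Their counterparts in the truncated instance are $H^x$ and
$H'^x$. We have $H(x)=h(k)^\theta$, $H'(x)=(h(k')h(k''))^{\theta/2}$ and
$\theta\le s_i$. Therefore $\rho(H(x))\le\delta(k)$ and
$\rho(H'(x))\le\delta(k')+\delta(k'')$.

By \eqref{eq:holder}, $\lambda_i^{\sigma_i}\ge S$. With Lemma~\ref{lem:time}(3)
this gives $\mu\ge S^{s_i/2}$. Since $s_i\le1/16$ and
$\frac12\log(1/S)\le S^{-1/2}$,
\[
\mu^{-4}(1-\mu)\le S^{-1/8}\,\frac{s_i}2\log\frac1S\le\frac{4^{i-J}}S .
\]
We conclude that
\begin{equation}\label{eq:duel}
|\tilde A_\tau-A_\tau|(k;k',k'')\le2\big(\delta(k)+\delta(k')+\delta(k'')\big)
+8\cdot2^{i-J}\sqrt{\omega_\tau(k;k',k'')/S}.
\end{equation}

\paragraph{(3) Effect of truncation on the weights.}
Let $\chi_i=|r_i-p_i|_{p_i}$, so that $\chi_0=0$. Fix $i<J$. By \eqref{eq:delta}
and $0\le\delta\le1$,
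\[
\|\delta\|_{L^2(p_i)}\le\|\delta\|_{L^2(r_i)}+\|\sqrt{r_i}-\sqrt{p_i}\|_2
\le\sqrt{2v_i}+\chi_i .
\]
The map $z\mapsto z+z^2/28$ is $2$-Lipschitz on $[-1,1]$, and
$\sum_{\tau\in\cT_i}\tau^{-1}\sqrt{V_\tau(p_i)}\le\sqrt{V_i}$. So
\eqref{eq:phi}, \eqref{eq:duel} and Lemma~\ref{lem:margin} give
\[
\|\tilde\varphi_i-\varphi_i\|_{L^2(p_i^{\otimes3})}\le C(\chi_i+\zeta_i),
\qquad\zeta_i=\sqrt{v_i}+2^{i-J}\sqrt{V_i/S}.
\]
The function $\tilde g_i$ is obtained from $\tilde\varphi_i$ by averaging and
centering under $r_i$. As $|\tilde\varphi_i|\le1$, doing these two operations
under $p_i$ instead changes it by at most $5\|r_i-p_i\|_1\le5\chi_i$ at every
arm. Under $p_i$ both operations are contractions in $L^2$. Hence
$\|\tilde g_i-g_i\|_{L^2(p_i)}\le C(\chi_i+\zeta_i)$.

Applying \eqref{eq:update} to both instances gives
\[
r_{i+1}-p_{i+1}=(1-\varepsilon_i)\big[(r_i-p_i)(1+\eta\tilde g_i)
+\eta\,p_i(\tilde g_i-g_i)\big],\qquad p_{i+1}\ge(1-3\eta)p_i .
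\]
It follows that
\[
\chi_{i+1}\le\frac{(1+2\eta)\chi_i+\eta\|\tilde g_i-g_i\|_{L^2(p_i)}}
{\sqrt{1-3\eta}}\le(1+C\eta)\chi_i+C\eta\,\zeta_i .
\]
Take $\eta_0$ so small that $1+C\eta\le1.1$. Then
$\max_{i\le J}\chi_i\le C\eta\sum_{i<J}1.1^{J-i}\zeta_i$. Since $1.1^2<2$,
Cauchy--Schwarz gives
\begin{equation}\label{eq:chi}
\max_{i\le J}\chi_i^2\le C\eta^2\sum_{i<J}2^{J-i}\zeta_i^2
\le C\eta^2\sum_{i<J}\Big(2^{J-i}v_i+2^{i-J}\frac{V_i}S\Big).
\end{equation}

\paragraph{(4) Effect of the lag.}
Put $e_l=\eta^2V_l+\varepsilon_l$. By \eqref{eq:update},
\[
p_{l+1}-p_l=(1-\varepsilon_l)\eta\,p_lg_l-\varepsilon_lp_l+\varepsilon_lp_0 .
\]
We use $p_{l+1}\ge p_l/1.21$ for the first two terms and
$p_{l+1}\ge\varepsilon_lp_0$ for the third. With $\ip{p_l}{g_l^2}\le115V_l$, this
gives $|p_{l+1}-p_l|_{p_{l+1}}\le C\sqrt{e_l}$. Also
$|y|_{p_j}\le1.1^{j-l}|y|_{p_l}$ for $l\le j$. By the triangle inequality, for
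$i\le J$,
\[
|r_i-p_j|_{p_j}^2\le C\cdot1.21^{j-i}\Big(\chi_i^2+(j-i)\sum_{l=i}^{j-1}e_l\Big).
\]
We multiply by $\sigma_i\le32\cdot2^{i-j}$ and sum over $i$. Since
$\sum_{a\ge b}a\,(0.605)^a\le C(2/3)^b$,
\begin{equation}\label{eq:lag}
\sum_{i\le J}\sigma_i|r_i-p_j|^2_{p_j}\le C\max_{i\le J}\chi_i^2
+C\sum_{l<j}(2/3)^{j-l}e_l .
\end{equation}

\paragraph{(5) Conclusion.}
We combine \eqref{eq:key}, \eqref{eq:chi} and \eqref{eq:lag}, using
$2^{i-J}\le4(2/3)^{j-i}$ and $S\le1$:
\[
\log\frac SB\le\Big(C\eta^2-\frac12\Big)\sum_{i<J}2^{J-i}v_i
+\frac CS\sum_{l<j}(2/3)^{j-l}e_l .
\]
For $\eta_0$ small enough the first term is nonpositive. The proposition follows
from $S-B\le S\log(S/B)$.\qed

\section{PROOFS OF SECTION~\ref{sec:oracle} (EXTREME REGRET)}\label{app:oracle}

Here and in Appendix~\ref{app:lower} we use that, for real $m\ge1$,
\begin{equation}\label{eq:expsum}
\sum_{T\ge m}\frac{e^{-T/m}}T\le\frac{e^{-1}}{m(1-e^{-1/m})}\le\frac1{e-1}<1 .
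\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $H=F_*^T$ and $f=\hat S_T\circ\hat H^{-1}$, so that $f(v)\ge v$ on $(0,1)$.
Suppose that $H(x)=v_0$ and $S_T(x)=v_0+d$. Then $f(v)\ge v_0+d$ for $v>v_0$, so
$A(H,S_T)=2\int_0^1(f(v)-v)\,dv\ge d^2$. With the Lipschitz property, for every
arm $k$,
\begin{equation}\label{eq:dT}
d_T^2\le A(F_*^T,S_T)\le\Delta_T(k)+2\|F_k^T-F_*^T\|_\infty .
\end{equation}

For part~1, we have $\|F_1^T-F_*^T\|_\infty\le F_1(x_0)^T$ and
$\sum_TF_1(x_0)^T/T=\log(1/G_1(x_0))$. We conclude with \eqref{eq:dT} and
Theorem~\ref{thm:main} for $m=1$.

For part~2, let $F_*=F_k$ on $[x_\ell,x_{\ell+1})$. Below $x_\ell$, the
nonnegative difference $F_k^T-F_*^T$ is at most
$F_*(x_\ell)^T\le e^{-T/n_\ell}$. From $x_{\ell+1}$ on, it is at most
$1-F_*(x_{\ell+1})^T\le T/n_{\ell+1}$. We sum \eqref{eq:dT} with weights $1/T$
over the horizons $T\le n$ in $[n_\ell,n_{\ell+1})$. By \eqref{eq:expsum} the last
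term contributes at most $4$. By Theorem~\ref{thm:main} the duel regrets
contribute at most $C\log(K\log(en_\ell))$. These intervals cover all horizons,
because $n_1=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
For $T'\le T$, the inequality $S_{T'}\ge S_T$ and \eqref{eq:powers} give
$d_{T'}\ge d_T-(T-T')/T$. So if $d_T\ge\varepsilon$, the horizons in
$[(1-\varepsilon/2)T,T]$ contribute at least $\varepsilon^3/8$ to $\Gamma$. As the
series converges, $d_T\to0$.

The variable $Y_T$ is stochastically larger than each $X^+_{k,T}$. Let $y_T$ be
its quantile function. By H\"older's inequality,
\[
\cR_T\le\int_0^\infty(S_T-F_*^T)\,dx
\le\int_0^\infty\min\big(d_T,\bP(Y_T>x)\big)\,dx
=\int_{1-d_T}^1y_T(v)\,dv\le\bE[Y_T^r]^{1/r}d_T^{1-1/r}.
\]
Hence $\cR_T\le Q\,d_T^{1-1/r}\max_k\bE[X^+_{k,T}]$, which gives weakly vanishing
regret. Each horizon counted in the sum has
$d_T^2\ge(\varepsilon/Q)^{2r/(r-1)}$, which gives the stated bound.
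\end{proof}

\section{PROOFS OF SECTION~\ref{sec:lower} (LOWER BOUNDS)}\label{app:lower}

Let $N_k(T)$ be the number of pulls of arm $k$ when the horizon is $T$. Suppose
that an instance $\nu'$ is obtained from $\nu$ by tossing a coin of bias $q$ at
each pull of arm $k$, and altering the reward only when the coin succeeds. The
runs on $\nu$ and $\nu'$ can be coupled to agree until the first success. Hence
\begin{equation}\label{eq:hidden}
\bP_{\nu'}(\text{some coin succeeds within $T$ pulls})\le q\,\bE_\nu[N_k(T)].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Draw $k_1,\dots,k_L$ independently and uniformly. At each pull of an arm $k$,
toss a coin of bias $1/m_\ell$ for every $\ell$ with $k_\ell=k$. The reward is the
largest $\ell$ whose coin succeeds, or $0$ if none does. We have
\[
\sum_{\ell'>\ell}\frac1{m_{\ell'}}\le\frac1{(K^2-1)m_\ell}\le\frac1{Km_\ell}.
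\]
So arm $k_\ell$ has the largest survival function on $[\ell-1,\ell)$. This gives
the stated properties of the instance, with $x_0=L-1$.

For $T\in[m_\ell,Km_\ell]$ let $b_T=\bP(M_T\ge\ell)+e^{-T/m_\ell}$. The maximum of
$T$ draws of arm $k_\ell$ is at least $\ell$ with probability at least
$1-e^{-T/m_\ell}$. Hence $\Delta_T(k_\ell)\ge1-2b_T$. Also $d_T\ge1-b_T$, so
$d_T^2\ge2d_T-1\ge1-2b_T$.

Apply \eqref{eq:hidden}, with $\nu$ the instance without coin $\ell$, and average
over $k_\ell$. The mean probability that coin $\ell$ succeeds within $T$ pulls is
at most $T/(Km_\ell)$. The later coins add at most the same amount. So the mean
of $b_T$ is at most $2T/(Km_\ell)+e^{-T/m_\ell}$. By \eqref{eq:expsum}, the mean
of $\sum_{T=m_\ell}^{Km_\ell}(1-2b_T)/T$ is at least $\log K-4-2$. We sum over
$\ell$ and choose $k_1,\dots,k_L$ for which the total is at least its mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
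Some arm $k$ is chosen with probability at most $1/2$ when $T=1$. If it pays $1$
and the others pay $0$, then $\Delta_1(k)\ge1/2$. So $W_n\ge1/2$. Part~1 with
$m=L=1$ gives $W_n\ge\log K-6$ for $n\ge K$. It therefore suffices to show that
$W_n\ge\frac15\log\log n$ for $n$ larger than a numerical constant. We may assume
$W_n\le\log\log n$.

Let $\nu$ be the instance in which arm 1 is uniform on $[0,1]$ and the other arms
pay $0$. At horizon $T$, let $N=T-N_1(T)$ and $y_T=\bE_\nu[N]/T$. Let the policy
read the rewards of arm 1 in order from a list of $T$ independent uniforms with
maximum $Z$, and put $U=(M_T)^T$. Then $Z^T$ is uniform, $U\le Z^T$, and
$\Delta_T(1)=2\,\bE[Z^T-U]$. Given the history, the $N$ unread entries are
independent uniforms. So
\[
\bE[Z^T-U\mid\text{history}]=\int_U^1(1-z^{N/T})\,dz\ge\frac N{2T}(1-U)^2 .
\]
The variable $N/T$ lies in $[0,1]$ and has mean $y_T$, and $1-Z^T$ is uniform.
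Therefore
\[
\Delta_T(1)\ge\bE\Big[\frac NT(1-Z^T)^2\Big]\ge\int_0^{y_T}z^2\,dz
=\frac{y_T^3}3,
\qquad\text{and so}\qquad\sum_{T\le n}\frac{y_T^3}T\le3\log\log n .
\]

Let $\Lambda=\lfloor(\log n)^{1/4}\rfloor$. The range $[1,n]$ contains
$\lfloor\log n/\log\Lambda\rfloor$ disjoint windows $[m,\Lambda m)$ with $m$ a
power of $\Lambda$. On one of them,
$\sum y_T^3/T=\cO((\log\log n)^2/\log n)$. By H\"older's inequality, on that
window,
\[
\sum\frac{y_T}T\le\Big(\sum\frac{y_T^3}T\Big)^{1/3}(1+\log\Lambda)^{2/3}
=o(1/\Lambda).
\]
Now let arm 2 pay $2$ with probability $1/m$, and $0$ otherwise. By
\eqref{eq:hidden}, at a horizon $T<\Lambda m$ the policy sees this reward with
probability at most $Ty_T/m\le\Lambda y_T$. On the new instance we thus have
$\Delta_T(2)\ge1-2e^{-T/m}-2\Lambda y_T$. Summing over the window and using
\eqref{eq:expsum} gives $W_n\ge\log\Lambda-2-o(1)$. This exceeds
$\frac15\log\log n$ for large $n$.
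\end{proof}

\end{document}
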